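\documentclass[sigconf,nonacm]{acmart}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}
\sloppy
\title{A Short Proof of the $2OPT+\omega$ Bound for the Drone Delivery Packing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Drones launched from a truck can serve customers along its route, but a drone has a limited battery and makes one flight at a time. In the \textit{drone-delivery packing problem} (DDP), each delivery has a fixed time interval and an energy cost, and all deliveries must be served by as few identical drones as possible, without recharging. Jana and Mandal showed that a greedy algorithm uses at most $2\OPT+\Delta+1$ drones and that an algorithm based on colouring uses at most $2\OPT+\omega$. Here $\OPT$ is the optimum, and $\Delta$ and $\omega$ are the maximum degree and the maximum clique size of the interval graph of the deliveries.
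We give a shorter proof of the $2\OPT+\omega$ bound that needs no colouring. It rests on one observation: when deliveries are assigned greedily by launching time, the drones that end up spending at most half of their battery are all in the air at a common instant. It follows that $2\OPT+\omega-1$ drones suffice, both for the original greedy algorithm and for a single-heap algorithm that runs in $\mathcal{O}(n\log n)$ time on $n$ deliveries.
\end{abstract}

\maketitle

\section{Introduction}

Carrying a parcel from the local hub to the customer is a costly part of delivery logistics. One way to reduce the cost is to let a truck follow a fixed route while drones leave it, drop their parcels and rejoin it further on. The operator then has to decide how many drones to put on the truck.

\vspace{1mm}
\noindent\textit{Challenges:}
Two constraints limit what a drone can do. Its flights cannot overlap in time, and their total energy cannot exceed its battery. The first constraint alone gives interval colouring, and the second alone gives bin packing. The known proofs of the bound studied here accordingly have two stages: they colour the intervals, and then they pack each colour class.

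\vspace{1mm}
\noindent\textit{Drone-delivery packing problem:}
Jana and Mandal \cite{JM22} posed the problem of minimizing the number of drones under these constraints and showed that it is NP-hard. They gave two algorithms, each with running time $\mathcal{O}(n\log n+n_e)$, for $n$ deliveries with $n_e$ overlapping pairs. The first is greedy and uses at most $2\OPT+\Delta+1$ drones, where $\OPT$ is the optimum and $\Delta$ is the maximum degree of the interval graph. Their main theorem is that the second, which has the two stages above, uses at most $2\OPT+\omega$ drones, where $\omega\le\Delta+1$ is the maximum clique size. We show that one stage is enough.

\vspace{1mm}
\noindent{\bf Contributions.}
Our results are for the model of \cite{JM22}: fixed intervals, identical batteries and no recharging.
\begin{itemize}
\item We prove that greedy assignment by launching time uses at most $2\OPT+\omega-1$ drones, and that one heap implements it in $\mathcal{O}(n\log n)$ time (Theorem~\ref{thm:main}). The proof relies on no earlier result and is valid for every instance.
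\item We deduce the same bound for both algorithms of \cite{JM22} (Corollary~\ref{cor:JM}). For their greedy algorithm, this replaces $\Delta+1$ by $\omega-1$.
\end{itemize}

\vspace{1mm}
\noindent{\bf Related Work.}
DDP is bin packing with conflicts on an interval graph. The method of colouring first and packing afterwards is due to \textit{Jansen and \"Ohring} \cite{JO97}. \textit{Epstein and Levin} \cite{EL08} obtained a $\frac73$-approximation for a class of graphs that includes interval graphs. \textit{Jana et al.} \cite{JIKKKM24} studied an online version of DDP. Colouring followed by Next-Fit gives them $2\OPT+\omega$ drones with $\mathcal{O}(\log n)$ time per delivery, and the weighting analysis of First-Fit gives $1.7\OPT+\omega$. Recently, \textit{Jana and Mandal} \cite{JM26} refined their bound in terms of the smallest and largest costs, again by colouring and packing. Our contribution is therefore the proof; we do not improve the best known ratio or running time.

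The simplest earlier proof that we know is the Next-Fit proof \cite[Lemmas 3 and 6]{JIKKKM24}. It has three steps. First, a sweep colours the intervals with $\omega$ colours, because the intervals that force a new colour share a point. Second, consecutive drones of a colour class are paired to bound the number of drones in that class. Third, these bounds are added over the classes. We use the common-point argument of the first step on the drones themselves. The colour classes, the pairing and the sum over classes then disappear.

The ingredients are classical. The sweep and its common-point argument are the textbook solution of interval partitioning \cite[Section 4.1]{KT06}, and counting the bins that are at most half full is the textbook analysis of First-Fit \cite[Chapter 9]{Vaz01}. The closest predecessor of our Lemma~\ref{lem:light} is the analysis of the greedy algorithm in \cite{JM22}. It also examines the delivery that opens a lightly loaded drone, but it bounds the conflicts of that delivery by $\Delta$. We add the observation that, in launching order, the conflicts that matter form a clique. We have not found this route to the $2\OPT+\omega$ bound in the literature.

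\vspace{1mm}
\noindent{\bf Roadmap.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:greedy} contains the whole proof, and Section~\ref{sec:earlier} applies it to the earlier results. Section~\ref{sec:concl} concludes.

\section{Model and Preliminaries}\label{sec:model}

\noindent\textbf{Model:}
There are $n\ge1$ deliveries and a supply of drones, each with battery budget $B$. Delivery $j$ has a cost $c_j\in(0,B]$ and occupies a drone during the closed interval $I_j=[t_j^L,t_j^R]$, from its \textit{launching time} to its \textit{rendezvous time}. We number the deliveries so that
\[
t_1^L\le t_2^L\le\dots\le t_n^L ,
\]
breaking ties arbitrarily. Two deliveries \textit{conflict} if their intervals meet. A set of deliveries is \textit{feasible} if no two of them conflict and their total cost is at most $B$.

A drone is \textit{opened} by the first delivery it receives. Its \textit{load} is the total cost assigned to it so far. An opened drone is \textit{light} if its load is at most $B/2$, and \textit{heavy} otherwise. A delivery $j$ is \textit{small} if $c_j\le B/2$.

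\vspace{1mm}
\noindent{\bf Graph.}
The interval graph $G$ joins every two conflicting deliveries. We write $\omega$ for its maximum clique size and $\Delta$ for its maximum degree. Intervals through a common point form a clique, so no point lies in more than $\omega$ of them.

\begin{definition}[DDP]
Partition the deliveries into as few feasible sets as possible, one set per drone. The minimum number of sets is denoted by $\OPT$.
\end{definition}

\section{Approximation Algorithms}

\subsection{Greedy Approximation Algorithm for DDP}\label{sec:greedy}

Call an algorithm \textit{greedy} if it assigns the deliveries in the order $1,\dots,n$, keeps the set of every drone feasible, and obeys the following rule.
\begin{quote}
(R) A small delivery opens a new drone only if every currently light drone holds a delivery that conflicts with it.
\end{quote}
A light drone always has enough battery for a small delivery. So (R) holds, for example, if a drone is opened only when no opened drone can take the delivery. Algorithm~\ref{alg:sweep} is a version that needs no search.

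\vspace{1mm}
\noindent\textbf{Variable Specification:}
$m$ counts the opened drones. $S_i$ and $w_i$ are the set and the load of drone $i$, initially $\emptyset$ and $0$. $H$ is a min-heap of drones.

\begin{algorithm}
\caption{\textsc{GreedySweep}}\label{alg:sweep}
\DontPrintSemicolon
Sort the deliveries by launching time; $m\gets0$; $H\gets\emptyset$\;
\For{$j\gets1$ \KwTo $n$}{
  \eIf{$j$ is small and $H$ has a key less than $t_j^L$}{
    remove from $H$ a drone $i$ with minimum key\;
  }{
    $m\gets m+1$; $i\gets m$\;
  }
  $S_i\gets S_i\cup\{j\}$; $w_i\gets w_i+c_j$\;
  \lIf{$w_i\le B/2$}{insert $i$ into $H$ with key $t_j^R$}
}
\Return $S_1,\dots,S_m$\;
\end{algorithm}

\begin{lemma}\label{lem:light}
A greedy algorithm ends with at most $\omega$ light drones.
\end{lemma}
\begin{proof}
Among the drones that end light, if there are any, take the one opened last, and let $j$ be the delivery that opened it. Loads never decrease. Hence $j$ is small, and the other drones that end light were light when $j$ was assigned. By (R), each of them holds a delivery $k<j$ that conflicts with $j$, so that $t_k^L\le t_j^L\le t_k^R$. Thus every drone that ends light holds an interval containing the point $t_j^L$, and there are at most $\omega$ such intervals.
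\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:sweep} is greedy and runs in $\mathcal{O}(n\log n)$ time.
\end{lemma}
\begin{proof}
Between iterations, $H$ consists of the light drones, each keyed by the rendezvous time of its last delivery. A drone is reused only if it is light, the delivery is small, and its previous flight has ended before $t_j^L$. So every set stays feasible. If a small delivery $j$ opens a drone, then the last delivery $k$ of each light drone has $t_k^L\le t_j^L\le t_k^R$, which gives (R). After sorting, each delivery takes a constant number of heap operations.
\end{proof}

\begin{theorem}\label{thm:main}
Every greedy algorithm for DDP uses at most $2\OPT+\omega-1$ drones. In particular, Algorithm~\ref{alg:sweep} finds such a solution in $\mathcal{O}(n\log n)$ time.
\end{theorem}
\begin{proof}
The total cost of the deliveries is at most $\OPT\cdot B$, and $2\OPT$ heavy drones would carry more than this. So any solution has at most $2\OPT-1$ heavy drones. Lemma~\ref{lem:light} adds at most $\omega$ light ones, and Lemma~\ref{lem:time} gives the second statement.
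\end{proof}

The deliveries of a clique need distinct drones, so $\omega\le\OPT$. Every greedy algorithm is therefore a $3$-approximation.

\subsection{Consequences for the Earlier Algorithms}\label{sec:earlier}

Theorem~\ref{thm:main} already gives the number of drones and the running time promised in \cite{JM22}. We now check that the bound also holds for the two particular algorithms of that paper, which work as follows.
\begin{itemize}
\item \textsc{GreedyAlgoForDDP} takes the deliveries by launching time. It adds each one to an opened drone whose set stays feasible, and opens a drone only if there is none.
\item \textsc{ApprxAlgoWithColouring} splits the deliveries into $\omega$ conflict-free classes and serves each class with its own drones. It opens a drone only if no drone of the class has enough battery left.
\end{itemize}

\begin{corollary}\label{cor:JM}
Each of these two algorithms uses at most $2\OPT+\omega-1\le2\OPT+\Delta$ drones.
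\end{corollary}
\begin{proof}
The first algorithm obeys (R), so Theorem~\ref{thm:main} applies. In the second, two drones of one class cannot both end light, since the delivery that opened the later one would have fitted in the earlier one. So there are again at most $\omega$ light drones, and at most $2\OPT-1$ heavy drones as in any solution. Finally, $\omega\le\Delta+1$.
\end{proof}

\noindent\textit{Remark.}
Moving the threshold $B/2$ gives the refined bound of \cite[Theorem 1]{JM26}. Assume that some delivery is small, since otherwise every solution uses $n$ drones. Let $\epsilon_{\min}=\min_j c_j/B$, $\epsilon_{\max}=\min\{\frac12,\max_j c_j/B\}$ and $\theta=(1-\epsilon_{\max})B$. Replace $B/2$ by $\theta$ in Algorithm~\ref{alg:sweep} and in the definitions of small and light. A light drone still has enough battery for a small delivery, because either $\theta=B/2$ or every cost is at most $B-\theta$. Lemmas~\ref{lem:light} and~\ref{lem:time} use nothing else about the threshold. So $\ell\le\omega$ of the $m$ drones end light, and $(m-\ell)\theta+\ell\epsilon_{\min}B\le\OPT\cdot B$. As $\epsilon_{\min}B\le B/2\le\theta$, we obtain
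\[
m\le\frac{\OPT}{1-\epsilon_{\max}}+\omega\left(1-\frac{\epsilon_{\min}}{1-\epsilon_{\max}}\right).
\]

\section{Conclusion}\label{sec:concl}

We proved the $2\OPT+\omega$ bound for DDP by a single count: fewer than $2\OPT$ drones spend more than half of their battery, and under greedy assignment by launching time the remaining drones are all in the air at one instant. No colouring is needed, either in the algorithm or in its analysis. It would be interesting to know whether the ratio $\frac73$ of \cite{EL08} has a comparably short proof, and whether the argument extends to the model with battery stations \cite{JM26}.

\end{document}
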